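# THE PRICE OF FAST BANDWIDTH SELECTION IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

Bandwidth selectors that converge faster than cross-validation are analyzed under smoothness conditions which would permit a better estimator than the one being tuned. We show that this is not peculiar to smoothness classes. Take any closed convex class of densities on the line on which $\int(f'')^2$ and an absolute moment of order $q\ge1$ are bounded. Take a nonnegative kernel, such as the normal, whose characteristic function is monotone on the half-line and meets mild regularity conditions. If some selector has relative error $O_P(n^{-\gamma})$ at each member of the class, with $1/10<\gamma\le1/2$, then the minimax mean integrated squared error is $O(n^{-\rho})$ for an explicit $\rho>4/5$. The exponent is best possible for every such $\gamma$ and $q$. In particular, root $n$ selection forces the rate $n^{-17/19}$. Without the moment bound, root $n$ selection and rate optimality of the kernel estimator can coexist.

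*Key words and phrases.* Bandwidth selection, convex models, cross-validation, kernel density estimator, minimax risk, plug-in methods.

## 1. Introduction

A kernel density estimator needs a bandwidth, and rules for choosing it are commonly compared by their relative rate of convergence to the minimizer of mean integrated squared error (MISE). For least squares cross-validation the rate is $n^{-1/10}$ [Hall and Marron (1987)]. Later proposals are much faster. Those of Chiu (1991), Hall, Sheather, Jones and Marron (1991) and Jones, Marron and Park (1991) reach $n^{-1/2}$, and Fan and Marron (1992) found the information bound for that rate.

Fan and Marron point out that, under their assumptions, a higher order kernel would improve on the $n^{-4/5}$ MISE of the estimator being tuned. Loader (1999) made such considerations a central objection to plug-in methods, arguing that they use their information about the density inefficiently.

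These observations concern particular assumptions, expressed by counting derivatives. They leave open whether some other model, built perhaps from shape restrictions, mixtures or constraints on coefficients, allows fast selection while the kernel estimator remains rate optimal. In such a model the objection would disappear.

This paper settles the question for closed convex models with bounded $\int(f'')^2$, and for a class of kernels that includes the normal. If a moment of order at least one is bounded, any polynomial improvement on cross-validation implies that another density estimator is polynomially better than the optimally tuned kernel estimator, throughout the model. We find the exact relation between the two exponents. The selector need only converge at each fixed density. If no moment is bounded, there is a convex model to which the objection does not apply.

Existing lower bounds for bandwidth selection [Hall and Marron (1991)], and for the functionals behind it [Bickel and Ritov (1988)], place explicit perturbations inside a smoothness ball. A general convex class need not contain them. We instead turn a selector into a family of tests, and the tests into an estimator. The closest work on the second step is that of Jia and Polyanskiy (2025), following Gerber and Polyanskiy (2024). They bound the sample size for estimation in terms of that for testing, up to logarithms, over compact convex orthosymmetric sets in the Gaussian sequence model. Here the tests see only part of the density, the remainder is an unrestricted nuisance parameter, and densities may vanish. Theorem 3 gives an inequality under those conditions. In dimension one it is akin to the results of Donoho and Liu (1991) on linear functionals.

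The results are stated and discussed in Section 2 and proved in Section 3.

## 2. Main results

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and put

$$
\hat f_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad M_f(h)=E_f\int(\hat f_h-f)^2 .
$$

Let $h_n(f)$ be any minimizer of $M_f$. A selector is a sequence of positive statistics $\hat h_n$. We write $\|\cdot\|$ for the $L_2$ or Euclidean norm, and $\theta_2(f)=\|f''\|^2$, with the derivative taken in the weak sense. The kernel satisfies the following condition.

**(K)** $K$ is a symmetric probability density with finite variance $\sigma^2$. Its characteristic function $\kappa$ is nonincreasing on $[0,\infty)$, and $|\kappa(x)|+|x\kappa'(x)|+|x^2\kappa''(x)|=O(1/x)$ as $x\to\infty$.

The normal, logistic and Laplace kernels qualify. Other kernels are discussed in Remark 2.

For $q\ge0$, a *model of order $q$* is a nonempty convex set $\mathscr F$ of densities on the line, closed in the norm $\int|f|+\|f''\|$, such that

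$$
\sup_{f\in\mathscr F}\theta_2(f)<\infty,\qquad \sup_{f\in\mathscr F}\int|x|^qf(x)\,dx<\infty. \tag{2.1}
$$

Order $0$ thus means that the tails are unrestricted. The minimax risk over all density estimators is

$$
R_n(\mathscr F)=\inf_{\tilde f}\sup_{f\in\mathscr F}E_f\|\tilde f-f\|^2 .
$$

When $q>0$, the risk $M_f(h_n(f))$ is of exact order $n^{-4/5}$, uniformly on $\mathscr F$ (Lemma 5). Define

$$
\rho_1=\frac{8+\gamma}{10-\gamma},\qquad
\rho_2=\frac45+\frac{2q}{2q+1}\Big(\gamma-\frac1{10}\Big),\qquad
\rho(\gamma,q)=\min(\rho_1,\rho_2). \tag{2.2}
$$

**THEOREM 1.** *Assume* (K), *and let $\mathscr F$ be a model of order $q\ge1$.*

(a) *Let $1/10<\gamma\le1/2$. If some selector satisfies*

$$
\hat h_n/h_n(f)-1=O_P(n^{-\gamma})\quad\text{under each } f\in\mathscr F, \tag{2.3}
$$

*then $R_n(\mathscr F)=O(n^{-\rho(\gamma,q)})$.*

(b) *If some selector satisfies $\hat h_n/h_n(f)-1=o_P(n^{-1/10})$ uniformly on $\mathscr F$, then $R_n(\mathscr F)=o(n^{-4/5})$.*

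By part (b), the rate of cross-validation cannot be uniformly improved in any such model for which the kernel estimator is rate optimal. By part (a), wherever root $n$ selection is possible, the ratio $R_n(\mathscr F)/M_f(h_n(f))$ is $O(n^{-9/95})$ at every member.

The next theorem shows that both terms in (2.2) are needed.

**THEOREM 2.** *Assume* (K), *and let $1/10<\gamma\le1/2$ and $q\ge0$. There are a model $\mathscr F$ of order $q$, a selector satisfying* (2.3) *and a constant $c>0$ such that $R_n(\mathscr F)\ge cn^{-\rho(\gamma,q)}$ for all $n$.*

For $q\ge1$ the two theorems determine the trade-off exactly. For $q=0$ and $\gamma=1/2$, Theorem 2 gives a convex model with a root $n$ selector and minimax risk of order $n^{-4/5}$. Hence the moment condition cannot be deleted from Theorem 1. The densities in that model oscillate increasingly fast in their tails.

When $q\ge1$ and $\gamma\ge1/7$, the minimum in (2.2) is $\rho_1$. This equals $2s/(2s+1)$, the usual exponent for $s=(8+\gamma)/(4-4\gamma)$ derivatives. Table 1 lists some values. Its last line recovers the 4.25 derivatives mentioned by Fan and Marron (1992), now as a necessary condition on the statistical difficulty of the model.

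**TABLE 1.** *Estimation rates forced by familiar selection rates, for $q\ge1$*

| $\gamma$ | A selector with this rate, under its own conditions | $\rho$ | $s$ |
|---|---|---|---|
| 1/4 | Savchuk, Hart and Sheather (2010) | 11/13 | 11/4 |
| 4/13 | Park and Marron (1990) | 6/7 | 3 |
| 5/14 | Sheather and Jones (1991) | 13/15 | 13/4 |
| 1/2 | Chiu (1991) | 17/19 | 17/4 |

Theorem 1 rests on a general inequality. Let $\mathscr P$ be any convex set of probability densities with respect to a $\sigma$-finite measure on a standard Borel space. Let $T:\mathscr P\to\mathbb R^k$ be bounded and affine, and let

$$
r_N=r_N(T,\mathscr P)=\inf_{\hat T}\sup_{f\in\mathscr P}E_f\|\hat T-T(f)\|^2
$$

be its minimax risk from $N$ observations. Call $T$ *$(n,\varepsilon)$-testable* if, for each $g\in\mathscr P$, some randomized test based on $n$ observations accepts with probability at least $3/4$ under $g$, and at most $1/4$ under every $f\in\mathscr P$ with $\|T(f)-T(g)\|>\varepsilon$.

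**THEOREM 3.** *Suppose that $T$ is $(2^ln,\varepsilon_l)$-testable for each integer $l$ with $0\le l\le\log k$. Then, for an absolute constant $C$ and all $N\ge1$,*

$$
r_N\le C\max\Big(1,\frac{n\sqrt k}{N}\Big)\sum_{0\le l\le\log k}\varepsilon_l^2 .
$$

No smoothness, symmetry or bound on likelihood ratios is assumed here.

**REMARK 1.** Condition (2.3) is equivalent to $M_f(\hat h_n)/M_f(h_n(f))-1=O_P(n^{-2\gamma})$ under each $f$. Indeed, by Lemma 5, for fixed $f$ the relative excess MISE is of exact order $\log^2(h/h_n(f))$ on the interval $\mathscr H_n$ defined there, and is at least 1 outside it.

**REMARK 2.** For any square integrable symmetric probability kernel with finite variance, Theorem 1 holds with $h_n(f)$ replaced by

$$
h_n^*(f)=\{\|K\|^2/(n\sigma^4\theta_2(f))\}^{1/5}.
$$

The proof is the same, with $a_h(t)=\sigma^4t^4$ in (3.3). Now suppose that each $f\in\mathscr F$ has the expansion

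$$
h_n(f)=h_n^*(f)\{1+c(f)n^{-2/5}+O(n^{-1/2})\},
$$

as in Lemma 1 of Fan and Marron (1992). A linear combination of $n^{1/5}\hat h_n$ and $m^{1/5}\hat h_m$, with $m=\lfloor n/2\rfloor$, eliminates the middle term. Root $n$ selection of $h_n(f)$ therefore forces $R_n=O(n^{-17/19})$ for these kernels too. Without such an expansion we make no claim about $h_n(f)$ for kernels, such as Epanechnikov's, that violate (K).

**REMARK 3.** The better estimator in Theorem 1 depends on the model and is obtained nonconstructively. The theorem concerns rates, and does not bear on the finite sample reasons for preferring nonnegative kernels.

## 3. Proofs

The derivative of MISE is a convex quadratic functional of $f$. So if two densities and their midpoint have nearly the same optimal bandwidth, the densities must be close at frequencies below $n^{1/5}$. This makes a selector into a test, to which Theorem 3 is applied one block of frequencies and locations at a time. We prove Theorem 3 first.

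The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute through Lemma 4. We write $X^i=(X_1,\dots,X_i)$, $\mathrm{KL}$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

A *prior* will always have finite support. The risk $r_N$ is the supremum of the Bayes risks of such priors, by the minimax theorem of K. Fan (1953). To see that it applies, take the dominating measure to be a probability. The estimators with values in a closed ball containing $T(\mathscr P)$ form a weakly compact convex subset of $L_2$. Each risk is convex and norm continuous on this set, and hence weakly lower semicontinuous.

**LEMMA 1.** *For all positive integers $m$ and $N$, $r_{mN}\ge r_N/(2m)$.*

**PROOF.** Fix a prior, and let $b_j$ be its Bayes risk from $j$ observations. Draw $f_1,\dots,f_m$ independently from it and take $mN$ observations from $m^{-1}\sum f_i\in\mathscr P$. Revealing the component from which each observation came can only reduce the Bayes risk. The components are then independent a posteriori, so the reduced risk is $m^{-1}Eb_S$, where $S$ is binomial $(mN,1/m)$. An integer mean of a binomial law is also its median. Since $b_j$ is nonincreasing, $Eb_S\ge b_N/2$. □

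For a closed ball $B\subset\mathbb R^k$, let $\mathscr P_B=\{f\in\mathscr P:T(f)\in B\}$, which is convex. The next lemma localizes the problem, using a form of the median device of Nemirovsky and Yudin (1983).

**LEMMA 2.** *Let $\eta_*=1/(32\cdot400^2)$. Suppose that $r_N(T,\mathscr P_B)\le\eta_*a^2+b$ for every $a>0$ and every ball $B$ of radius $a$ that meets $T(\mathscr P)$, where $b\ge0$. Then $r_N\le32b$.*

**PROOF.** Assume $r=r_N>0$ and put $a=400\sqrt r$. Apply an estimator with maximum risk at most $2r$ to three disjoint blocks of $N$ observations. Let $\tilde T$ be a member of the closest pair of estimates. If two estimates are within $x$ of $T(f)$, then $\tilde T$ is within $3x$, since any two pairs share a member. Thus $V=\|\tilde T-T(f)\|^2$ satisfies

$$
P(V>v)\le3(18r/v)^2,\qquad EV1_{\{V>a^2\}}\le1944\,r^2/a^2\le r/64 .
$$

Fix a prior and let $B$ be the ball of radius $a$ about $\tilde T$. Estimate $T(f)$ by its posterior mean given $X^{4N}$ and the event $T(f)\in B$, or by $\tilde T$ if that event has posterior probability zero. Conditioning on $X^{3N}$ shows that the event contributes at most $\eta_*a^2+b$ to the risk. Off the event the squared error is at most $4V$, because the estimate lies in $B$. By Lemma 1,

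$$
r/8\le r_{4N}\le r/32+b+r/16 .\qquad\square
$$

The chain rule argument in the following lemma is adapted from information theoretic proofs of finite de Finetti theorems [Brandão and Harrow (2017), Berta, Gavalakis and Kontoyiannis (2024)].

**LEMMA 3.** *Let $T$ be $(n,\varepsilon)$-testable, let $0<\eta<1$ and put $m=n\lceil8\log(1/\eta)\rceil$. Let $g$ be a random element of the convex hull of finitely many members of $\mathscr P$. Let $S$ be a random variable with $E\,\mathrm{KL}(g,E(g\mid S))\le J$, where $0<J<\infty$. Given $(S,g)$, let $Z_1,Z_2,\dots$ be i.i.d. with density $g$. Then there is a nonrandom $j\ge0$ such that*

$$
I(g;Z^j\mid S)\le(mJ/\eta)^2,\qquad P\big(\|T(g)-E\{T(g)\mid S,Z^j\}\|>\varepsilon\big)\le3\eta .
$$

**PROOF.** Put $g_i=E(g\mid S,Z^i)\in\mathscr P$ and $J_i=E\,\mathrm{KL}(g,g_i)$. For $i\ge j$,

$$
J_j-J_i=E\int g\log(g_i/g_j)=E\,\mathrm{KL}(g_i,g_j).
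$$

In particular $J_i$ is nonincreasing. Let $p=\lceil mJ/\eta^2\rceil$. Some $j\in\{0,m,\dots,(p-1)m\}$ has $J_j-J_{j+m}\le J/p$. For this $j$,

$$
I(g;Z^j\mid S)=\sum_{i<j}J_i\le jJ\le(mJ/\eta)^2 .
$$

Let $\mu$ be the conditional law of $(Z_{j+1},\dots,Z_{j+m})$ given $(S,Z^j)$. By the chain rule,

$$
E\,\mathrm{KL}(\mu,g_j^{\otimes m})=\sum_{i=j}^{j+m-1}(J_j-J_i)\le mJ/p\le\eta^2 .
$$

Pinsker's inequality shows that the total variation distance $d$ between these two laws has $Ed\le\eta$.

Now fix $(S,Z^j)$. Majority voting and Hoeffding's inequality give a test of $g_j$, from $m$ observations, with both error probabilities at most $\eta$. Its acceptance probability under $\mu$ is at least $1-\eta-d$. It is also at most

$$
1+\eta-P\big(\|T(g)-T(g_j)\|>\varepsilon\mid S,Z^j\big).
$$

The last conditional probability is therefore at most $2\eta+d$. Since $T$ is affine, taking expectations completes the proof. □

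**PROOF OF THEOREM 3.** Let $\delta$ be the sum in the theorem. By Lemma 1 it suffices to show that $r_N\le C\delta$ when $N\ge C_0n\sqrt k$, for some absolute $C_0$. We verify the hypothesis of Lemma 2. For $l>\log k$, let $\varepsilon_l$ equal the last given value. Testability is retained by discarding observations.

Fix a ball $B$ of radius $a$ and a prior on $\mathscr P_B$. Draw $f$ from the prior and $X_1,X_2,\dots$ from $f$. The plan is to supply a hint about $T(f)$, and then to replace it repeatedly by less informative hints.

Call $Y$ a *hint at time $i$* if it is conditionally independent of $X_{i+1},X_{i+2},\dots$ given $(f,X^i)$. Put

$$
e(i,Y)=E\|T(f)-E\{T(f)\mid X^i,Y\}\|^2 .
$$

Let $\eta=\eta_*/26$, $\eta_l=2^{-l}\eta$, $H_0=k\log(3/\sqrt\eta)$ and $H_l=64^{-l}H_0$. We construct nonrandom times $i_l$ and hints $Y_l$ at those times such that

$$
I(f;Y_l\mid X^{i_l})\le H_l. \tag{3.1}
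$$

To begin, let $i_0=0$ and let $Y_0$ be the point nearest to $T(f)$ in an $a\sqrt\eta$-net of $B$ with at most $e^{H_0}$ points. Then (3.1) holds and $e(0,Y_0)\le\eta a^2$.

Suppose that $(i_l,Y_l)$ has been constructed. Put

$$
m_l=2^ln\lceil8\log(1/\eta_l)\rceil,\qquad s_l=\lceil8m_l\sqrt{H_l}/\eta_l\rceil .
$$

The chain rule and the data processing inequality give

$$
\sum_{i=i_l}^{i_l+s_l-1}I(X_{i+1};Y_l\mid X^i)\le I(f;Y_l\mid X^{i_l})\le H_l .
$$

Let $i_{l+1}$ index a smallest term, and put $S=X^{i_{l+1}}$ and $g=E(f\mid S,Y_l)$. Since $g$ is the conditional density of the next observation,

$$
E\,\mathrm{KL}(g,E(g\mid S))\le H_l/s_l. \tag{3.2}
$$

Using fresh randomness, generate an artificial sample $Z_1,Z_2,\dots$ from $g$. Apply Lemma 3 with $2^ln$, $\varepsilon_l$ and $\eta_l$, and let $Y_{l+1}=Z^j$. This is a hint at time $i_{l+1}$, and

$$
I(f;Y_{l+1}\mid S)\le I(g;Z^j\mid S)\le\{m_lH_l/(s_l\eta_l)\}^2\le H_{l+1}.
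$$

Moreover $T(g)=E\{T(f)\mid S,Y_l,Y_{l+1}\}$. By orthogonality, and because $B$ has diameter $2a$,

$$
\begin{aligned}
e(i_{l+1},Y_{l+1})&=e(i_{l+1},Y_l)+E\|T(g)-E\{T(g)\mid S,Z^j\}\|^2\\
&\le e(i_l,Y_l)+\varepsilon_l^2+12\eta_la^2 .
\end{aligned}
$$

The number of real observations used is at most

$$
\sum_l(s_l-1)\le Cn\sqrt k\sum_l(l+1)2^{-l}\le C_0n\sqrt k .
$$

Stop at the first $l$ with $2H_l\le\eta$, so that $l\le\log k+C$. By Pinsker's inequality and (3.1), discarding the last hint changes the posterior mean by at most $2a^2H_l\le\eta a^2$ in mean square. For $N\ge C_0n\sqrt k$ the Bayes risk is therefore at most

$$
\eta a^2+24\eta a^2+\eta a^2+C\delta=\eta_*a^2+C\delta .
$$

Lemma 2 completes the proof. □

A single step of this construction gives a second bound, which is needed at high frequencies.

**LEMMA 4.** *If $\|T(f)-T(g)\|^2\le\delta\{1+\sqrt{n\,\mathrm{KL}(f,g)}\}$ for all $f,g\in\mathscr P$, then $r_N\le C\delta\{1+\sqrt{nk/N}\}$.*

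**PROOF.** Take $B$, the prior and $Y_0$ as above. The argument for (3.2) gives $i<N$ such that $g=E(f\mid X^i,Y_0)$ and $\bar g=E(f\mid X^i)$ satisfy $E\,\mathrm{KL}(g,\bar g)\le H_0/N$. By orthogonality and Jensen's inequality, the Bayes risk is at most

$$
e(i,Y_0)+E\|T(g)-T(\bar g)\|^2\le\eta a^2+\delta\{1+\sqrt{nH_0/N}\}.
$$

Apply Lemma 2. □

We return to bandwidth selection and assume (K). Constants may now depend on $K$, $\gamma$, $q$ and the model. Let $\varphi_f$ be the characteristic function of $f$, and let $m_n=(1-\kappa)^2-\kappa^2/n$. Parseval's identity gives

$$
M_f(h)=\frac{\|K\|^2}{nh}+\frac1{2\pi}\int m_n(ht)|\varphi_f(t)|^2dt .
$$

Let $D$ stand for $x\,d/dx$ or $h\,d/dh$, as appropriate. Put $a_h(t)=h^{-4}(Dm_n)(ht)$ and $G_f(h)=h^{-4}DM_f(h)$. Then

$$
G_f(h)=Q_f(h)-\frac{\|K\|^2}{nh^5},\qquad Q_f(h)=\frac1{2\pi}\int a_h(t)|\varphi_f(t)|^2dt. \tag{3.3}
$$

For a constant $A>1$, define

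$$
\mathscr H_n=[n^{-1/5}/A,\;An^{-1/5}],\qquad W(t)=\min\{(1+|t|)^4,\;n/(1+|t|)\}.
$$

**LEMMA 5.** *Let $f$ range over a uniformly tight set of densities on which $\theta_2$ is bounded.*

(i) *If $A$ is large enough, then for large $n$, uniformly in $f$, we have $cn^{-4/5}\le\min M_f\le Cn^{-4/5}$, and $M_f\ge2\min M_f$ outside $\mathscr H_n$.*

(ii) *For any $A$ and $h\in\mathscr H_n$, we have $a_h\ge0$ and $|a_h|+|Da_h|\le CW$. Also $a_h(t)\ge ct^4$ for $|t|\le cn^{1/5}$. Consequently $|DG_f|\le C$ on $\mathscr H_n$.*

(iii) *For any $A$ and each fixed $f$, $Q_f\to\sigma^4\theta_2(f)$ and $DQ_f\to0$ uniformly on $\mathscr H_n$. In particular, $DG_f\ge c$ there for large $n$, and $h_n(f)/h_n^*(f)\to1$.*

**PROOF.** We have $c\min(x^2,1)\le1-\kappa(x)\le\sigma^2x^2/2$, so $M_f(n^{-1/5})\le Cn^{-4/5}$. By tightness, $|\varphi_f|\ge1/2$ on a fixed neighborhood of zero. The integrated squared bias is thus at least $c\min(h^4,1)$. Since $|\varphi_f|\le1$ and $\theta_2$ is bounded, $\|f\|\le C$, and the integrated variance is at least $\|K\|^2/(nh)-C/n$. This proves (i).

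Next, $0\le\kappa\le1$, $D\kappa\le0$ and

$$
\begin{aligned}
Dm_n&=-2(D\kappa)(1-\kappa+\kappa/n),\\
D^2m_n&=-2(D^2\kappa)(1-\kappa+\kappa/n)+2(1-1/n)(D\kappa)^2 .
\end{aligned}
$$

As $x\to0$, the functions $1-\kappa$, $D\kappa$ and $D^2\kappa$ are asymptotic to $\sigma^2x^2/2$, $-\sigma^2x^2$ and $-2\sigma^2x^2$. Together with (K), this gives

$$
|Dm_n(x)|+|D^2m_n(x)|\le C\min(x^4+x^2/n,\;1/|x|).
$$

Since $Da_h(t)=h^{-4}(D^2m_n-4Dm_n)(ht)$, part (ii) follows. For fixed $t$, the same formulas give $a_h(t)\to\sigma^4t^4$ and $Da_h(t)\to0$ uniformly on $\mathscr H_n$. Dominated convergence, (i) and $G_f(h_n(f))=0$ give (iii). □

In the next two lemmas $\mathscr F$ is convex and satisfies (2.1) with $q\ge1$, the constant $A$ is as in Lemma 5(i), and $1/10\le\gamma\le1/2$. We put $\delta_n=\Delta n^{-\gamma}$ and assume the following.

**(U)** For every $n\ge n_0$ and $f\in\mathscr F$, the function $G_f$ has a zero $h_f\in\mathscr H_n$ such that $P_f\{|\log(\hat h_n/h_f)|\le\delta_n\}\ge7/8$.

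Constants written $c$ or $C$ do not depend on $\Delta$ or $n_0$. With $c$ as in Lemma 5(ii), let

$$
d_n(f,g)=\int_{|t|\le cn^{1/5}}t^4|\varphi_f(t)-\varphi_g(t)|^2dt .
$$

**LEMMA 6.** *Let $n\ge n_0$.*

(i) *For each $g\in\mathscr F$, some test based on $n$ observations accepts with probability at least $3/4$ under $g$, and at most $1/4$ under every $f\in\mathscr F$ with $d_n(f,g)>C\delta_n$.*

(ii) *For all $f,g\in\mathscr F$, $d_n(f,g)\le C\delta_n\{1+\sqrt{n\,\mathrm{KL}(f,g)}\}$.*

**PROOF.** Let $u=(f+g)/2$. By (3.3),

$$
G_f(h)-2G_u(h)+G_g(h)=\frac1{4\pi}\int a_h|\varphi_f-\varphi_g|^2 .
$$

Taking $h=h_g$ and using Lemma 5(ii), we obtain

$$
d_n(f,g)\le C\{|\log(h_f/h_g)|+|\log(h_u/h_g)|\}. \tag{3.4}
$$

For (i), form a second sample by replacing each observation, independently with probability $1/2$, by a draw from $g$. Accept if $|\log(\hat h_n/h_g)|\le\delta_n$ for both samples. Under $g$ this has probability at least $3/4$. Under $f$ the second sample has density $u$. With probability at least $3/4$, the two values of $\log\hat h_n$ are then within $\delta_n$ of $\log h_f$ and $\log h_u$, respectively. If acceptance has probability above $1/4$, it intersects this event, and (3.4) gives $d_n(f,g)\le C\delta_n$.

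For (ii), assume that the divergence is finite and put $f_s=(1-s)f+sg$. For $s,s'\in[1/4,3/4]$,

$$
\mathrm{KL}(f_s,f_{s'})\le\int\frac{(f_s-f_{s'})^2}{f_{s'}}\le8(s-s')^2\int(\sqrt f-\sqrt g)^2\le8(s-s')^2\,\mathrm{KL}(f,g).
$$

Divide $[1/4,3/4]$ into $2l$ equal steps, where $l=1+\lfloor\sqrt{n\,\mathrm{KL}(f,g)}\rfloor$. By Pinsker's inequality, the laws of the sample at neighboring points are within $1/2$ in total variation. Their two events in (U) must therefore intersect, so the logarithms of their bandwidths differ by at most $2\delta_n$. Now apply (3.4) to $f_{1/4}$ and $f_{3/4}$, noting that $d_n(f_{1/4},f_{3/4})=d_n(f,g)/4$. □

**LEMMA 7.** *With $\nu=2q/(2q+1)$,*

$$
R_N(\mathscr F)\le C\Delta^\nu N^{-\rho_2}+O(N^{-\rho_1}),
$$

*where only the last term may depend on $n_0$, or otherwise on $\Delta$.*

**PROOF.** Let $\lambda$ and $L$ range over $1,2,4,\dots$. Choose an infinitely differentiable $\omega$, supported in $[1/2,4]$ and equal to 1 on $[1,2]$. The Fourier coefficients of $\omega(t/\lambda)\varphi_f(t)$ on $[0,4\lambda]$ are $E_f\phi_{\lambda m}(X_1)$, $m\in\mathbb Z$, where

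$$
\phi_{\lambda m}(x)=(4\lambda)^{-1/2}\int\omega(t/\lambda)e^{it(x-x_m)}dt,\qquad x_m=\frac{\pi m}{2\lambda}.
$$

Let $T_{\lambda L}(f)$ list the real and imaginary parts of the coefficients with $L/2<|x_m|\le L$, or with $|x_m|\le1$ if $L=1$. It is bounded and affine, and its dimension is at most $C\lambda L$. Write $r_{\lambda L}=r_N(T_{\lambda L},\mathscr F)$.

Estimates of these vectors give an estimate of $\varphi_f$ on each interval $[\lambda,2\lambda]$. On $[0,1]$ use the empirical characteristic function, and for negative $t$ use conjugation. By Parseval's identity,

$$
R_N(\mathscr F)\le N^{-1}+\sum_{\lambda,L}r_{\lambda L}. \tag{3.5}
$$

We need three bounds on $r_{\lambda L}$. Smoothness of $\omega$ gives

$$
|\phi_{\lambda m}(x)|^2\le C\lambda(1+\lambda|x-x_m|)^{-q-1}.
$$

The sum over a block is thus at most $C\lambda$ for all $x$, and at most $C\lambda L^{-q}$ for $|x|\le L/4$. Since $P_f(|X_1|>L/4)\le CL^{-q}$, sample means give

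$$
r_{\lambda L}\le Cb_0,\qquad b_0=\lambda L^{-q}/N. \tag{3.6}
$$

For a suitable $C_1\ge1$ and all $n\ge C_1\lambda^5$,

$$
\|T_{\lambda L}(f)-T_{\lambda L}(g)\|^2\le C\lambda^{-4}d_n(f,g).
$$

The finitely many $\lambda$ with $C_1\lambda^5<n_0$ contribute $O(1/N)$ to (3.5), by (3.6), and may be ignored. For the others, Lemma 6(i) and Theorem 3 give, whenever $n\ge C_1\lambda^5$,

$$
r_{\lambda L}\le C\Delta\lambda^{-4}n^{-\gamma}\max(1,\,n\sqrt{\lambda L}/N).
$$

The choice $n=\lceil\max(C_1\lambda^5,N/\sqrt{\lambda L})\rceil$ yields

$$
r_{\lambda L}\le C\Delta(b_1+b_2),\qquad b_1=\lambda^{-4}\Big(\frac{\sqrt{\lambda L}}N\Big)^{\gamma},\quad b_2=\frac{\lambda^{3/2-5\gamma}L^{1/2}}N. \tag{3.7}
$$

Finally, for $\lambda>N^{1/5}$, Lemmas 6(ii) and 4 with $n=\lceil C_1\lambda^5\rceil$ yield

$$
r_{\lambda L}\le C\Delta b_3,\qquad b_3=\lambda^{-1-5\gamma}L^{1/2}N^{-1/2}. \tag{3.8}
$$

We combine (3.6) with (3.7) for $\lambda\le N^{1/5}$, and with (3.8) otherwise. For $\alpha,\beta>0$, summing two geometric series shows that

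$$
\sum_{z\in2^{\mathbb Z}}\min(Uz^{-\alpha},Vz^\beta)\le C_{\alpha,\beta}\,U^{\beta/(\alpha+\beta)}V^{\alpha/(\alpha+\beta)} .
$$

First, this gives

$$
\sum_\lambda\min(b_0,\Delta b_1)\le C\Delta^{2/(10-\gamma)}N^{-\rho_1}L^{\{\gamma-q(8-\gamma)\}/(10-\gamma)},
$$

which is summable over $L$. Second,

$$
\sum_L\min(b_0,\Delta b_2)\le C\Delta^\nu N^{-1}\lambda^{1-5\nu(\gamma-1/10)} .
$$

If the power of $\lambda$ is positive, the sum over $\lambda\le N^{1/5}$ is at most $C\Delta^\nu N^{-\rho_2}$. Otherwise it is $O(N^{-1}\log N)=O(N^{-\rho_1})$. Third,

$$
\sum_L\min(b_0,\Delta b_3)\le C\Delta^\nu N^{-1+\nu/2}\lambda^{1-\nu(2+5\gamma)} .
$$

Here the power of $\lambda$ is negative, because $\nu\ge2/3$. The sum over $\lambda>N^{1/5}$ is again at most $C\Delta^\nu N^{-\rho_2}$. □

**PROOF OF THEOREM 1.** In part (b), condition (U) holds with $\gamma=1/10$ and $h_f=h_n(f)$, for every $\Delta>0$ and a suitable $n_0$. Then $\rho_1=9/11$ and $\rho_2=4/5$. Lemma 7 gives $\limsup N^{4/5}R_N\le C\Delta^\nu$, and $\Delta$ is arbitrary.

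For part (a) we obtain uniformity by a category argument. For each positive integer $\Delta$, let $\mathscr F_\Delta$ consist of those $f\in\mathscr F$ that meet the requirement of (U) for all $n\ge\Delta$, with $\delta_n=\Delta n^{-\gamma}$. By (2.3) and Lemma 5(i), these sets cover $\mathscr F$.

Each $\mathscr F_\Delta$ is closed. Indeed, let its members $f_i$ converge to $f$, and fix $n\ge\Delta$. Along a subsequence, $h_{f_i}\to h\in\mathscr H_n$. Since $\int(1+t^4)|\varphi_{f_i}-\varphi_f|^2\to0$, Lemma 5(ii) gives $G_f(h)=0$. The laws of the sample converge in total variation. Hence

$$
P_f\{|\log(\hat h_n/h)|\le\delta_n+\epsilon\}\ge7/8
$$

for every $\epsilon>0$, and so also for $\epsilon=0$.

The model is a complete metric space. By Baire's theorem, some $\mathscr F_\Delta$ contains a relative neighborhood of a point $f_1\in\mathscr F$. As $\mathscr F$ is bounded and convex,

$$
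\mathscr F'=(1-\alpha)f_1+\alpha\mathscr F\subset\mathscr F_\Delta
$$

for some $\alpha\in(0,1)$. Lemma 7 gives $R_N(\mathscr F')=O(N^{-\rho(\gamma,q)})$.

Replacing each observation with probability $1-\alpha$ by a draw from $f_1$ converts a sample from $f$ into one from $(1-\alpha)f_1+\alpha f$. Therefore $R_N(\mathscr F)\le\alpha^{-2}R_N(\mathscr F')$, the randomization being removed by Jensen's inequality. □

The selectors for Theorem 2 come from the following lemma.

**LEMMA 8.** *Suppose that $\theta_2$ is bounded above and away from zero on $\mathscr F$, and let $A$ be sufficiently large. Let $\hat Q(h)$ be a statistic, continuously differentiable in $h$, such that for each $f\in\mathscr F$,*

$$
\sup_{h\in\mathscr H_n}E_f\{(\hat Q-Q_f)^2+(D\hat Q-DQ_f)^2\}=O(n^{-2\gamma}). \tag{3.9}
$$

*Then the smallest minimizer $\hat h_n$ of $|\hat Q(h)-\|K\|^2/(nh^5)|$ over $\mathscr H_n$ satisfies* (2.3).

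**PROOF.** Apply Lemma 5 to the single density $f$. Since $h_n(f)/h_n^*(f)\to1$, one choice of $A$ ensures that, for each $f\in\mathscr F$, $h_n(f)\in\mathscr H_n$ eventually. With $Z=\hat Q-Q_f$,

$$
\sup_{\mathscr H_n}|Z|\le C\int_{\mathscr H_n}(|Z|+|DZ|)\,\frac{dh}h=O_P(n^{-\gamma}).
$$

Because $G_f(h_n(f))=0$, we have $|G_f(\hat h_n)|\le2\sup|Z|$. The conclusion follows from $DG_f\ge c$. □

**PROOF OF THEOREM 2.** It suffices to give one model for $\rho_1$ and another for $\rho_2$. We begin with some ingredients common to both.

Let $\zeta$ be an infinitely differentiable density, supported in $[1,4]$ and equal to a positive constant on $[2,3]$. Let $\psi$ be infinitely differentiable and supported in $(0,1)$, with $\|\psi\|=1$ and vanishing moments of orders $0,\dots,9$. For $\lambda\ge1$, a *$\lambda$-comb* is a finite sum

$$
v(x)=\sum_i\beta_i\,\lambda^{1/2}\psi(\lambda(x-x_0)-i).
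$$

The orthonormal functions multiplying the $\beta_i$ are its *teeth*. The Fourier transform $\hat v$ has modulus $\lambda^{-1/2}|\hat\psi(t/\lambda)|$ times a function of period $2\pi\lambda$ and mean square $\|v\|^2$. Summing over periods gives

$$
\int z_\lambda(t)^{20}|\hat v(t)|^2dt\le C\|v\|^2,\qquad z_\lambda(t)=\max(|t|/\lambda,\lambda/|t|). \tag{3.10}
$$

We use Assouad's lemma in the following form [see Tsybakov (2009), Chapter 2]. Suppose that a class contains all the densities obtained from a fixed one by adding $k$ teeth with coefficients $\pm\beta$. If changing one sign produces a chi-squared divergence at most $C/n$, then $R_n\ge ck\beta^2$.

In each model $\hat Q(h)$ will be a $U$-statistic with a symmetric kernel $b_h$. Its variance is at most

$$
\frac4n\int\Big\{\int b_h(x,y)f(y)\,dy\Big\}^2f(x)\,dx+\frac4{n^2}\iint b_h(x,y)^2f(x)f(y)\,dx\,dy. \tag{3.11}
$$

The kernel is linear in $a_h$, and our estimates use only $|a_h|\le CW$. They apply equally to $Da_h$, so it is enough to check the first term of (3.9).

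*The first model.* This is the familiar smoothness class, with a spectral cutoff of the kind used by Chiu (1991). Let $s=(8+\gamma)/(4-4\gamma)$, so that $9/4<s\le17/4$. Let $\mathscr F$ consist of the densities supported in $[1,4]$ for which $\int(1+t^2)^s|\varphi_f|^2$ is at most a large constant. It is a model of every order, its members are bounded, and $\theta_2$ is bounded away from zero.

Take $\lambda=n^{1/(2s+1)}$. Add to $\zeta$ a comb with $\lfloor\lambda\rfloor$ teeth in $[2,3]$ and coefficients $\pm cn^{-1/2}$. By (3.10) the result belongs to $\mathscr F$ if $c$ is small. Assouad's lemma gives $R_n\ge c\lambda/n=cn^{-\rho_1}$.

For the selector, take $\Lambda=n^{2/(4s+1)}$ and

$$
b_h(x,y)=\frac1{2\pi}\int_{|t|\le\Lambda}a_h(t)e^{it(x-y)}dt .
$$

The bias is $O(\Lambda^{4-2s})=O(n^{-\gamma})$, since $\gamma=4(s-2)/(4s+1)$. By (3.11) and Parseval's identity, the variance is at most

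$$
Cn^{-1}\max(1,\Lambda^{8-2s})+Cn^{-2}\Lambda^9=O(n^{-2\gamma}).
$$

Lemma 8 applies.

*The second model.* Put $\tau=(10\gamma-1)/(2q+1)$, and for $j\ge0$ let

$$
L_j=8^j,\qquad\lambda_j=L_j^{1/\tau},\qquad p_j=L_j^{-1-q},\qquad k_j=\lfloor\lambda_jL_j\rfloor .
$$

Note that $p_j=\lambda_j^{-\tau(1+q)}$ and $\tau(1+q)\le4$. For $j\ge1$, fix $k_j$ teeth of a $\lambda_j$-comb in $[2L_j,3L_j]$. Let $\mathscr F$ consist of the functions

$$
f(x)=\Big(1-\sum_{j\ge1}w_jL_j^{-q}\Big)\zeta(x)+\sum_{j\ge1}\{w_jp_j\zeta(x/L_j)+u_j(x)\},
$$

where $w_j\ge0$, $\sum w_j\le1/2$, and $u_j$ is a comb on those teeth with coefficients at most $c_0w_j(p_j/\lambda_j^5)^{1/2}$ in absolute value.

The intervals $[L_j,4L_j]$ are disjoint. Since $\lambda_j^{-2}\le p_j^{1/2}$, for small $c_0$ we have $|u_j|\le w_jp_j\zeta(\cdot/L_j)/2$. Thus $f$ is a density, with $f\le Cp_j$ on $[L_j,4L_j]$ and $\int|x|^qf\le2\cdot4^q$. Also

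$$
\|u_j\|^2\le Cw_j^2L_j^{-q}\lambda_j^{-4},\qquad
p_j^{1/2}\|u_j\|\le Cw_j\lambda_j^{-3/2-5\gamma},\qquad
p_j^2k_j\le\lambda_j^{2-10\gamma}. \tag{3.12}
$$

Hence $\theta_2(\zeta)/4\le\theta_2(f)\le C$. The class is convex. It is closed because $L_1$ convergence preserves total mass and forces convergence of each $w_j$ and each coefficient. So it is a model of order $q$.

Let $j\ge1$ be the first index with $\lambda_j^5\ge n$. Take $w_j=1/2$ and the extreme values of the coefficients of $u_j$. Changing one sign gives chi-squared divergence at most $C\lambda_j^{-5}\le C/n$. By Assouad's lemma,

$$
R_n\ge ck_jp_j\lambda_j^{-5}\ge c\lambda_j^{-4-q\tau}\ge cn^{-\rho_2}.
$$

It remains to construct the selector. Let $e_j$ be $\zeta(\cdot/L_j)$ normalized in $L_2$. Together with all the teeth, these functions form an orthonormal system $\mathscr E$ whose closed span contains $\mathscr F$. Let $\Pi_j$ be the projection onto the span of its members supported in $[L_j,4L_j]$. Let $\mathcal A$ be the bounded self-adjoint operator with Fourier multiplier $a_h$, and put

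$$
b_h(x,y)=\sum_{e,e'\in\mathscr E}e(x)e'(y)\langle e,\mathcal Ae'\rangle .
$$

At most four terms are nonzero at any point, so $b_h$ is continuously differentiable in $h$.

We have $\|\mathcal Ae_j\|\le C$. Further, $W(t)\le W(\lambda)z_\lambda(t)^4$ and $z_\lambda(t)z_{\lambda'}(t)\ge z_\lambda(\lambda')$. For a $\lambda$-comb $v$ and a $\lambda'$-comb $v'$, (3.10) and the Cauchy–Schwarz inequality therefore give

$$
\|\mathcal Av\|\le CW(\lambda)\|v\|,\qquad
|\langle v',\mathcal Av\rangle|\le Cz_\lambda(\lambda')^{-3}W(\lambda)\|v\|\|v'\|. \tag{3.13}
$$

Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Using $2p_ip_j\le p_i^2+p_j^2$, (3.12) and (3.13), we bound the double integral in (3.11) by

$$
\begin{aligned}
C\sum_{i,j}p_ip_j\|\Pi_i\mathcal A\Pi_j\|_{\rm HS}^2
&\le C\sum_jp_j^2\|\mathcal A\Pi_j\|_{\rm HS}^2\\
&\le C+C\sum_j\lambda_j^{2-10\gamma}W(\lambda_j)^2\le Cn^{2-2\gamma}.
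\end{aligned}
$$

In particular the kernel is integrable, and the $U$-statistic has mean $\langle f,\mathcal Af\rangle=Q_f(h)$.

The first integral in (3.11) is at most $C\sum_ip_i\|\Pi_i\mathcal Af\|^2$. The directions $e_i$ contribute at most $C\sum p_i\le C$. In the directions of the teeth, the smooth part $f-\sum u_j$ also contributes $O(1)$, since its image under $\mathcal A$ has bounded norm. For the combs, use (3.13) together with

$$
(p_i/p_j)^{1/2}\le z_{\lambda_j}(\lambda_i)^2,\qquad\sum_iz_{\lambda_j}(\lambda_i)^{-1}\le C .
$$

The triangle inequality and (3.12) then give

$$
\begin{aligned}
\Big(\sum_ip_i\|\Pi_i\mathcal Af\|^2\Big)^{1/2}
&\le C+C\sum_jp_j^{1/2}W(\lambda_j)\|u_j\|\\
&\le C+C\sum_jw_jW(\lambda_j)\lambda_j^{-3/2-5\gamma}\le Cn^{1/2-\gamma}.
\end{aligned}
$$

Thus (3.11) is $O(n^{-2\gamma})$, and Lemma 8 completes the proof. □
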